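# The Cost of Decentralization in Multi-player Multi-armed Bandits with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplayer bandits in which arm means differ across players and all communication adds to regret. Nayyar, Kalathil and Jain asked for a Lai–Robbins lower bound for this problem, and whether decentralization has an inherent cost. For Bernoulli rewards and a general class of feedback structures, we determine exactly which coefficients of $\log T$ a decentralized policy can attain across all instances. The answer is a linear program that couples several instances. With error-free feedback, it returns the centralized constant. If collision reports are wrong with any probability $0<\eta<1/2$, no asymptotically optimal policy exists, and every policy exceeds the centralized constant by an unbounded factor. For $M$ players and small $\eta$, the worst-case additive cost is $\Theta(M\log T/\log(1/\eta))$. If players communicate only over noisy links, every uniformly good policy exceeds the centralized constant at almost every instance. For policies that treat the arms symmetrically, the least possible excess is the value of a cut-covering program on the network.

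## I. Introduction

A learner in a multi-armed bandit must spend some plays checking that its favorite arm really is the best. Lai and Robbins [2] computed the price of this checking. The regret over $T$ slots grows as $c\log T$, and a single policy attains the least possible $c$ at every instance. Graves and Lai [3] expressed this constant, for general centralized problems, as the value of a linear program.

In spectrum sharing, several users must learn the best matching of users to channels. Each user sees only her own channel qualities, and messages consume resources. Nayyar, Kalathil and Jain [1] gave policies with near-logarithmic regret for this problem. They left open the decentralized analogue of the Lai–Robbins bound, and with it the question of how much information sharing is needed to avoid extra regret. Later work brought the upper bounds close to the centralized lower bound, which suggested that decentralization is free to first order.

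We show that this conclusion can fail under any amount of noise. Take two users and two channels, and let $x_i$ be the margin by which user $i$ prefers channel 1. User 1 should get channel 1 when $x_1>x_2$. This holds at both $(0.1,0)$ and $(0.3,0.2)$, but not at the hybrid $(0.1,0.2)$. User 1's own channels look the same in the hybrid as in the first instance, and user 2's look the same as in the second.

Suppose that only $o(\log T)$ noisy symbols are exchanged in each of the two original instances. In the hybrid, with probability $T^{-o(1)}$, each user then hears what she would hear in her own original instance, and the wrong matching persists. So a multiple of $\log T$ must be paid in at least one of the two instances. The designer may choose which, so no bound on a single instance can reveal this cost.

Theorem 1 turns this observation into a lower bound for arbitrary private feedback. Theorem 2 shows that the bound is exact: one policy attains, at all instances simultaneously, any coefficients that the bound allows. Theorems 3 and 4 evaluate the cost for noisy collisions and for noisy links.

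Section II sets up the model and Section III reviews earlier work. Section IV gives the lower bound and the matching policy, and Section V derives the consequences. Proofs are in the appendices.

## II. Model and problem formulation

### A. Multiplayer model

There are $M\ge2$ players and $N\ge M$ arms. Players know $M$, $N$ and their own indices, and share a clock. An *instance* is a matrix $\mu\in\Theta=(0,1)^{M\times N}$.

In each slot, player $i$ chooses an action $a_i$. It consists of an arm (or no arm) and a signal from a finite set that includes silence. On arm $k$ she draws a sample $S_i\sim\mathrm{Bernoulli}(\mu_{ik})$, and $S_i=0$ if she has no arm. She earns $S_i$ if she is alone on the arm, and nothing otherwise. The team pays a known cost $C(a)$, which is zero if everyone is silent and positive otherwise. Let $\mathcal A$ be the set of joint actions. Let $\Delta_\mu(a)$ be the gap between the best mean net team reward and that of $a$.

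A *profile* $b\in[N]^M$ is the joint action in which each player $i$ silently plays arm $b_i$. A *matching* is a profile without collisions. Optimal actions are matchings. Let $\Theta_1$ be the set of instances with a unique optimal matching $\mathbf k(\mu)$, and put $\Delta_{\min}(\mu)=\min_{a\ne\mathbf k(\mu)}\Delta_\mu(a)$.

Under a *policy* $\alpha$, each player acts on her own past observations and on a random seed, which may be shared. Define
$$\mathcal R_\alpha(\mu,T)=\mathbb E_\mu\sum_{t=1}^T\Delta_\mu(a(t)),\qquad c_\alpha(\mu)=\limsup_{T\to\infty}\frac{\mathcal R_\alpha(\mu,T)}{\log T}.$$
The policy is *uniformly good* if $\mathcal R_\alpha(\mu,T)=o(T^\epsilon)$ for all $\mu\in\Theta$ and $\epsilon>0$.

### B. Feedback

Player $i$ observes a symbol $Y_i$ from a finite alphabet. It is a known random function of $(a,S_i)$. Samples and noise are independent across players and slots. Write $P_i(a,m)$ for the law of $Y_i$ when her arm has mean $m\in[0,1]$. This law is affine in $m$. Write $P_i^\mu(a)$ for the law under $\mu$.

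We use $D(\cdot\|\cdot)$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $\|\cdot\|$ for the maximum norm.

The lower bound needs nothing more. The upper bound uses three assumptions.

- **(A1) Means are learnable.** There are injective maps $Q_{ik}$ with $P_i(b,\cdot)=Q_{ib_i}$ for every matching $b$. Any profile $b$ that satisfies this identity is called *normal for $i$*.
- **(A2) A collision cannot imitate a different mean.** If $b$ is not normal for $i$, then $P_i(b,[0,1])$ and $Q_{ib_i}((0,1))$ are disjoint.
- **(A3) Players can reach each other.** For $j\ne i$, write $j\to i$ if, for every $b$ normal for $i$, player $j$ has an action $x$ with $P_i((x,b_{-j}),m)\ne P_i(b,m)$ for all $m\in(0,1)$. This digraph is strongly connected.

The following models satisfy all three. In the first two there are no signals, and $0\le\eta<1/2$.

- **(F1) Noisy collision detection.** Player $i$ sees $S_i$ and her collision indicator. The indicator is flipped with probability $\eta$.
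- **(F2) Noisy acknowledgements.** Player $i$ sees only her reward, flipped with probability $\eta$. For $\eta=0$ this is the reward feedback of [1].
- **(F3) Noisy links.** Player $i$ sees $S_i$ but not her collisions, as in [14], [15]. The players are joined by a strongly connected digraph of links. The sender on link $e$ may switch it on at cost $C_e>0$ per slot. The receiver sees an independent symbol with law $W_e^1$ if the link is on and $W_e^0$ if it is off. These laws are distinct and have the same support.

## III. Prior work

### A. Centralized policies

Combes et al. [4] specialized the Graves–Lai bound to combinatorial bandits, including matchings. Cuvelier et al. [5] studied how to attain it efficiently.

### B. Multiplayer policies

For player-dependent means, $\mathtt{dUCB_4}$ [6] has regret $O(\log^2T)$. The policy $\mathtt{dE^3}$ [1] has regret $O(\log^{1+\delta}T)$, or $O(\log T)$ when the gap is known. With exact collision sensing, [11] obtained $O(M^3N\log T/\Delta_{\min})$ without knowing the gap, and [12] improved this to $\tilde O(M^2N\log T/\Delta_{\min})$.

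For identical means, [7] and [8] suggested that decentralization costs a factor $M$. Boursier and Perchet [9] refuted this by signalling through collisions, and Wang et al. [10] attained the centralized constant. See [16] for a survey.

Two papers are closest to this one, and both assume identical means. Shi and Shen [13] treat noisy collisions by coding. Their upper bound has a communication term of order $M^2N\log(1/\Delta_{\min})\log T$, and they compare it with the centralized lower bound. Liu and Sellke [15] show that, with no communication at all, regret must be traded off between different gap sizes. Their argument is topological and is tight up to $\mathrm{poly}(N,\log T)$ factors. We know of no earlier lower bound above the centralized constant for unrestricted policies that can communicate.

### C. Ideas used from elsewhere

Our lower bound combines the change of measure of [2], [3] with the cut-and-paste method of communication complexity [17]. Nisan and Segal [18] used hybrid valuations in a similar way for allocation problems.

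Our policy keeps the phased structure of [1]. Guessing cheaply and then confirming the guess is the principle of the Yamamoto–Itoh feedback code [19] and of verification-based bandit algorithms [20]. Cut-covering programs like that of Theorem 4 appear in equality testing on networks [21].

## IV. A new lower bound and a matching policy

### A. The lower bound

Fix a finite set $F\subset\Theta_1$. A *slot type* is a map $\pi:F\to\mathcal A$, which says what the team does in one slot under each instance. A *schedule* $\nu$ gives each slot type a finite mass $\nu(\pi)\ge0$, to be read as $\nu(\pi)\log T$ slots. Its cost at $\theta\in F$ is
$$\mathrm{cost}_\theta(\nu)=\sum_\pi\nu(\pi)\,\Delta_\theta(\pi(\theta)).$$

A *belief vector* $\boldsymbol\theta=(\theta^1,\dots,\theta^M)\in F^M$ assigns an instance to each player. If each player follows her own belief, the joint action in a slot of type $\pi$ and the long-run profile are
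$$\pi[\boldsymbol\theta]=\big(\pi(\theta^i)_i\big)_{i\le M},\qquad b(\boldsymbol\theta)=\big(\mathbf k(\theta^i)_i\big)_{i\le M}.$$

A pair $(\boldsymbol\theta,\lambda)$ with $\lambda\in\Theta$ is a *trap* if
$$\Delta_\lambda(b(\boldsymbol\theta))>0\quad\text{and}\quad P_i^\lambda(b(\boldsymbol\theta))=P_i^{\theta^i}(\mathbf k(\theta^i))\ \text{ for all }i.$$
In a trap, the long-run profile is wrong, yet playing it shows every player what she expects. The schedule is *sound* if the *evidence* against every trap is at least one:
$$\sum_\pi\nu(\pi)\sum_{i=1}^M D\Big(P_i^{\theta^i}(\pi(\theta^i))\,\Big\|\,P_i^\lambda(\pi[\boldsymbol\theta])\Big)\ge1. \tag{1}$$
Here $0\cdot\infty=0$. A function $x:F\to[0,\infty)$ is *feasible* if, for every $\epsilon>0$, some sound schedule has $\mathrm{cost}_\theta\le x(\theta)+\epsilon$ for all $\theta\in F$.

For $F=\{\theta\}$, (1) is the Graves–Lai constraint for a controller who sees every $Y_i$ and chooses every action. The infimal cost in this case is the *centralized constant* $c^*(\theta)$. It is finite under (A1), since playing every matching often enough is sound.

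**Theorem 1.** *Let $\alpha$ be uniformly good and let $F\subset\Theta_1$ be finite. Suppose that, along some sequence $T\to\infty$, we have $\mathcal R_\alpha(\theta,T)/\log T\to x(\theta)<\infty$ for every $\theta\in F$. Then $x$ is feasible.*

The proof appears in Appendix A.

### B. Multiplayer policy: $\mathtt{dE^3}$-$\mathtt V$

The policy adds verification to $\mathtt{dE^3}$. Its input is a target $c:\Theta_1\to[0,\infty]$, not identically infinite, that is feasible on every finite set on which it is finite.

**Preparation.** For each integer $h\ge2$, let
$$K_h=\{\mu\in\Theta_1:\ 1/h\le\mu_{ik}\le1-1/h\ \ \forall i,k,\ \ \Delta_{\min}(\mu)\ge1/h,\ \ c(\mu)\le h\}.$$
We use only those $h$ for which $K_h$ is nonempty. Partition $K_h$ into finitely many cells of diameter at most $\delta_h/8$. In each cell, pick a point at which $c$ is within $1/h$ of its infimum over the cell. These points form $F_h$. Fix a sound schedule $\nu_h$ on $F_h$ with costs at most $c+1/h$.

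Epoch $l$ uses a level $h=h(l)$ that tends slowly to infinity. Appendix B specifies $\delta_h$ and $h(l)$. A *block* is a run of slots in which the joint action stays constant.

**Exploration phase.** The players run $\mathtt{Share}(l)$, where $\mathtt{Share}(n)$ is the following routine with blocks of length $n$.

They first play the $N$ cyclic shifts of the identity matching, one block each. Player $i$ estimates $\mu_{ik}$ by the $m\in\{0,1/n,\dots,1\}$ for which $Q_{ik}(m)$ is closest to her empirical law on arm $k$.

Each bit of each estimate is then relayed to every player along fixed paths in the digraph of (A3). To pass a bit along $j\to i$, everyone plays the identity matching for one block, except that $j$ uses her action from (A3) if the bit is 1. Player $i$ decodes 1 if her empirical law differs by more than $n^{-1/4}$ from that in the initial identity block. The routine has a fixed length of $O(n\log n)$ slots.

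Player $i$ then chooses her belief $\theta^i$ to minimize $c$ among the points of $F_h$ within $\delta_h/4$ of her estimated matrix. Ties, and the case in which there is no such point, are settled by a common fixed rule. Put $b_i=\mathbf k(\theta^i)_i$.

**Verification phase.** For each slot type $\pi$, there is a block of $\lceil3(1+1/h)l^2\nu_h(\pi)\rceil$ slots in which player $i$ plays $\pi(\theta^i)_i$. A *baseline* block of $l^8$ slots follows, in which she plays $b_i$. She *passes* if her empirical law in every nonempty block is within $\delta_h$ of her prediction. The prediction is $P_i^{\theta^i}(\pi(\theta^i))$ in the block of $\pi$, and $P_i^{\theta^i}(\mathbf k(\theta^i))$ in the baseline block.

**Alarm phase.** A player starts this phase *alarmed* unless she passed, with the same arm $b_i$, in all of the epochs $\lceil\sqrt l\rceil,\dots,l$. There are $M-1$ rounds. Each round has a block of $l^8$ slots for every player $j$ and every action $x$ of $j$. In that block everyone plays $b$, except that $j$ plays $x$ if she is alarmed. A player becomes alarmed if her empirical law in a block differs from her empirical baseline by more than $l^{-2}$.

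> **Algorithm 1: $\mathtt{dE^3}$-$\mathtt V$.** In epoch $l=1,2,\dots$:
> 1. Run the exploration phase and form beliefs.
> 2. Run the verification phase.
> 3. Run the alarm phase.
> 4. Alarmed players run $\mathtt{Share}(l^8)$. Each replaces $b_i$ by her arm in the best matching for the new estimate, with common tie-breaking. Other players keep playing $b_i$ meanwhile.
> 5. **Exploitation phase:** each player plays $b_i$ for $\lceil e^{l^3}\rceil$ slots.

Listening for an alarm takes many slots, but it costs nothing when $b$ is optimal and nobody is alarmed.

### C. Regret analysis

**Theorem 2.** *Assume (A1)–(A3). Let $c:\Theta_1\to[0,\infty]$ be any function that is not identically infinite. The following are equivalent.*

*(i) Some uniformly good policy has $c_\alpha(\mu)\le c(\mu)$ for all $\mu\in\Theta_1$.*

*(ii) The function $c$ is feasible on every finite set on which it is finite.*

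*Under (ii), the deterministic policy $\mathtt{dE^3}$-$\mathtt V$ satisfies (i). It uses neither $T$ nor the gaps, and its regret is $O(\log^{10/3}T)$ at every $\mu\in\Theta$.*

The proof appears in Appendix B.

*Remark 1.* Take $c=c^*$ at one instance and $c=\infty$ elsewhere. Theorem 2 shows that any single instance can be served at its centralized constant. A lower bound on the cost of decentralization must therefore involve several instances.

## V. The cost of decentralization

### A. Noisy collisions

Let $d=\mathrm{kl}(\eta,1-\eta)=(1-2\eta)\log\frac{1-\eta}{\eta}$. In (F1), the constant $c^*$ does not depend on $\eta$, because a controller knows which collisions occur.

**Theorem 3.** *(i) In (F1) and (F2) with $\eta=0$, some uniformly good policy has $c_\alpha=c^*$ on $\Theta_1$.*

*(ii) In (F1) with $\eta>0$,*
$$\frac{\lfloor M/2\rfloor}{20\,d}\ \le\ \inf_\alpha\ \sup_{\mu\in\Theta_1}\big(c_\alpha(\mu)-c^*(\mu)\big)\ \le\ \frac{2(M-1)}{d},$$
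*where $\alpha$ ranges over uniformly good policies. Every such policy has $\sup_\mu c_\alpha(\mu)/c^*(\mu)=\infty$.*

*(iii) The last statement also holds in (F2) with $\eta>0$ and $M=N=2$.*

The proof appears in Appendix C. Part (i) is the benchmark for the other two. By Remark 1, parts (ii) and (iii) imply that no policy is optimal at all instances, however small the noise is.

### B. Noisy links

In (F3), let $J_e=D(W_e^0\|W_e^1)+D(W_e^1\|W_e^0)$. For $B\subset[M]$, let $\partial B$ be the set of links with exactly one end in $B$. Define
$$\Gamma=\min\Big\{\sum_e\frac{C_e}{J_e}\,x_e\ :\ x\ge0,\ \ \sum_{e\in\partial B}x_e\ge1\ \text{ for all }\emptyset\ne B\subsetneq[M]\Big\}.$$
Let $\mu^\sigma$ denote $\mu$ with its arms relabelled by the permutation $\sigma$.

**Theorem 4.** *Consider (F3).*

*(i) Some uniformly good policy has $c_\alpha\le c^*+\Gamma$ on $\Theta_1$.*

*(ii) For every uniformly good policy and every $\mu\in\Theta_1$,*
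$$\liminf_{T\to\infty}\frac1{N!}\sum_\sigma\frac{\mathcal R_\alpha(\mu^\sigma,T)}{\log T}\ \ge\ c^*(\mu)+\Gamma .$$

*(iii) Every uniformly good policy has $c_\alpha(\mu)>c^*(\mu)$ for Lebesgue-almost every $\mu$.*

The proof appears in Appendix D.

*Remark 2.* Among policies for which $c_\alpha$ does not depend on arm labels, the optimal constant at every instance is exactly $c^*(\mu)+\Gamma$. For identical links on a directed ring or a complete digraph, it equals
$$c^*(\mu)+\frac{MC}{2J}.$$
Indeed, $x_e=1/2$ around a ring is feasible, and summing the single-player cuts shows that it is optimal. A communication term proportional to $\log T$, as in the bounds of [1], is thus unavoidable over such links.

## VI. Conclusion

The attainable regret constants are exactly those that pay for enough evidence against every trap. A controller only has to test its estimate of the instance. Decentralized players must also test that they hold the same estimate, and under noise this can cost a multiple of $\log T$.

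The results are asymptotic, and $\mathtt{dE^3}$-$\mathtt V$ is not computationally efficient. They assume Bernoulli rewards and a known feedback law. Finite-time bounds, the constants at instances with several optimal matchings, and the exact numerical factor in Theorem 3(ii) are not settled here.

## Appendix A: Proof of Theorem 1

Run one copy of the whole system under each $\theta\in F$. The copies use the same seed, but independent samples and noise. Let $\pi_t(\theta)$ be the joint action of copy $\theta$ in slot $t$, so that $\pi_t$ is a random slot type. Let $\pi^0$ be the type $\theta\mapsto\mathbf k(\theta)$. Put $\nu_T(\pi^0)=0$ and
$$\nu_T(\pi)=\frac{\mathbb E\,\#\{t\le T:\pi_t=\pi\}}{\log T}\qquad(\pi\ne\pi^0).$$

Then $\mathrm{cost}_\theta(\nu_T)=\mathcal R_\alpha(\theta,T)/\log T$. Every $\pi\ne\pi^0$ has a positive gap at some $\theta$, so $\nu_T$ is bounded along the given sequence. Pass to a subsequence on which $\nu_T\to\nu$. Then $\mathrm{cost}_\theta(\nu)=x(\theta)$.

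Fix a trap $(\boldsymbol\theta,\lambda)$ and write $b=b(\boldsymbol\theta)$. Let $I(\pi)$ be the inner sum in (1). By the definition of a trap, $I(\pi^0)=0$. Suppose first that $I(\pi)<\infty$ for all $\pi$.

We compare two laws of the seed and the $M$ observation sequences up to time $T$. Under $\mathbb P$, they come from one run under $\lambda$. Under $\mathbb Q$, the sequence of player $i$ is taken from copy $\theta^i$.

A player's action depends only on the seed and her own sequence. So under $\mathbb Q$, the policy maps the spliced sequences to the joint action $\pi_t[\boldsymbol\theta]$. At these sequences, the conditional law of the next observations under $\mathbb P$ is $\bigotimes_iP_i^\lambda(\pi_t[\boldsymbol\theta])$. Given the seed and the past of all copies, the next spliced observations have law $\bigotimes_iP_i^{\theta^i}(\pi_t(\theta^i))$. Conditioning only on the seed and the spliced past gives a mixture of such laws. The chain rule and the convexity of $D$ therefore give
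$$D(\mathbb Q\|\mathbb P)\le\mathbb E\sum_{t\le T}I(\pi_t)=\log T\sum_\pi\nu_T(\pi)I(\pi). \tag{2}$$

Let $E$ be the event that each player $i$ silently plays $b_i$ in more than $(1-\frac1{2M})T$ slots. On $E$, the profile $b$ is played in more than $T/2$ slots. By Markov's inequality,
$$\mathbb Q(E^c)\le\sum_i\frac{2M\,\mathcal R_\alpha(\theta^i,T)}{T\Delta_{\min}(\theta^i)}\to0,\qquad \mathbb P(E)\le\frac{2\mathcal R_\alpha(\lambda,T)}{T\Delta_\lambda(b)}\le T^{-1+o(1)}.$$
Data processing gives
$$D(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2\ge(1-o(1))\log T.$$
Together with (2), this shows that $\nu$ satisfies (1) for this trap.

Finally, add an arbitrarily small positive mass to every slot type. Each trap with some $I(\pi)=\infty$ then has infinite evidence, so the resulting schedule is sound. ∎

## Appendix B: Proof of Theorem 2

Theorem 1, applied along a convergent subsequence, shows that (i) implies (ii). We now assume (ii) and analyze the policy.

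**Fact 1** (Hoeffding's inequality, and the method of types [22, Ch. 11]). Let $L$ be the empirical law of $n$ independent draws from $P$ on a finite set $\mathcal Y$. For $x>0$ and any set $\mathcal B$ of laws,
$$\mathbb P(\|L-P\|>x)\le2|\mathcal Y|e^{-2nx^2},\qquad \mathbb P(L\in\mathcal B)\le(n+1)^{|\mathcal Y|}e^{-n\inf_{L'\in\mathcal B}D(L'\|P)}.$$

Let $\rho=\min_{i,k}\|Q_{ik}(1)-Q_{ik}(0)\|$, which is positive by (A1). The lemmas below hold conditionally on the history before the blocks concerned.

### A. Exploration

**Lemma 1.** *Fix $\mu\in\Theta$. For all large $n$, with probability at least $1-e^{-\sqrt n/3}$, $\mathtt{Share}(n)$ gives all players the same estimate, and it lies within $2n^{-1/4}/\rho$ of $\mu$.*

*Proof.* There are $O(\log n)$ blocks. By Fact 1, outside an event of probability $O(\log n)e^{-\sqrt n/2}$, every empirical law is within $n^{-1/4}/2$ of the true law in its block. Then $\rho|\hat\mu_{ik}-\mu_{ik}|\le n^{-1/4}+1/n$, and every bit 0 is decoded correctly. By (A3), a bit 1 changes the receiver's law by a positive amount that does not depend on $n$. It is therefore also decoded correctly for large $n$. ∎

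### B. Verification

Fix $h$, and choose $\kappa>0$ with
$$(1+1/h)\big(1-\kappa-2\kappa M^2h(h+1)\big)>1. \tag{3}$$
Choose $\delta=\delta_h$ so small that the following hold, with $\xi=2\delta/\rho$.

- **(D1)** $M\delta\le h^{-2}$ and $1-Mh\xi\ge e^{-\kappa}$.
- **(D2)** If $b$ is not normal for $i$, the sets $P_i(b,[0,1])$ and $Q_{ib_i}([1/h,1-1/h])$ are more than $2\delta$ apart.
- **(D3)** If $P=P_i^\theta(a)$ with $\theta\in K_h$, and $\|L-P\|\le\delta$, then $D(L\|P')\ge(1-\kappa)D(P\|P')-\kappa$ for every law $P'$.

Condition (D2) can be met by (A2) and compactness. For (D3), the nonzero entries of all such $P$ are at least some $p>0$. Hence $L\ge(1-\delta/p)P$ pointwise and, with $\mathrm{Ent}$ denoting entropy,
$$D(L\|P')\ge(1-\delta/p)\big(D(P\|P')+\mathrm{Ent}(P)\big)-\mathrm{Ent}(L).$$
Uniform continuity of entropy gives (D3) for small $\delta$. Note that $\delta$ is chosen before $F_h$ and $\nu_h$.

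**Lemma 2.** *There is $l_h$ such that verification at level $h$ has the following properties in every epoch $l\ge l_h$.*

*(a) If $\lambda\in\Theta$ and $\Delta_\lambda(b(\boldsymbol\theta))>0$, then under $\lambda$ the probability that all players pass is at most $e^{-3l^2}$.*

*(b) Suppose that $\mu\in K_h$, and that all players hold the same estimate within $\delta/8$ of $\mu$. Then $b=\mathbf k(\mu)$. Under $\mu$, all players pass with probability at least $1-e^{-l}$, and the phase has regret at most $3(1+1/h)^2(c(\mu)+2/h)l^2+l$.*

*Proof of (a).* Write $b=b(\boldsymbol\theta)$. If $\|P_i^\lambda(b)-Q_{ib_i}(\theta^i_{ib_i})\|>2\delta$ for some $i$, she passes the baseline test with probability at most $2|\mathcal Y|e^{-2\delta^2l^8}$, which suffices. Otherwise $b$ is normal for every player by (D2), and $|\lambda_{ib_i}-\theta^i_{ib_i}|\le\xi$ for all $i$.

We construct a nearby trap $(\boldsymbol\theta,\tilde\lambda)$. First replace each $\lambda_{ib_i}$ by $\theta^i_{ib_i}$. If $b$ is still suboptimal, we are done. If not, $b$ is a matching. Take a matching $\mathbf k$ that beats $b$ under $\lambda$, and put $U=\{i:k_i\ne b_i\}$. Then
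$$\sum_{i\in U}\theta^i_{ib_i}-M\xi<\sum_{i\in U}\lambda_{ik_i}\le\sum_{i\in U}\theta^i_{ib_i}.$$
So $\lambda_{ik_i}\le1-1/h$ for some $i\in U$. Raise that entry by $M\xi<1/h$. Now $\mathbf k$ beats $b$ again, and we have a trap.

By (D1), $\lambda\le e^\kappa\tilde\lambda$ and $1-\lambda\le e^\kappa(1-\tilde\lambda)$ entrywise. Observation laws are affine in the mean, so $P_i^\lambda(a)\le e^\kappa P_i^{\tilde\lambda}(a)$ for every $a$. By (D3), any empirical law $L$ that player $i$ accepts in the block of $\pi$ satisfies
$$D\big(L\,\|\,P_i^\lambda(\pi[\boldsymbol\theta])\big)\ge(1-\kappa)\,D\big(P_i^{\theta^i}(\pi(\theta^i))\,\|\,P_i^{\tilde\lambda}(\pi[\boldsymbol\theta])\big)-2\kappa .$$

Types with $\pi(\theta^i)=\mathbf k(\theta^i)$ for all $i$ give no evidence against this trap. The other types have total mass at most $Mh(h+1)$, because costs are at most $h+1$ and positive gaps are at least $1/h$.

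Apply Fact 1 to these other types. Given the beliefs, all blocks and players are independent. By (1), the probability that everyone passes is at most
$$\exp\Big(-3(1+1/h)l^2\big(1-\kappa-2\kappa M^2h(h+1)\big)+O_h(\log l)\Big),$$
uniformly in $\lambda$ and $\boldsymbol\theta$. Now use (3).

*Proof of (b).* The representative of the cell of $\mu$ lies within $\delta/4$ of the estimate. So the common belief $\theta$ satisfies $c(\theta)\le c(\mu)+1/h$ and $\|\theta-\mu\|\le\delta/2$.

The reward difference between two actions changes by at most $M\delta\le h^{-2}$ between $\theta$ and $\mu$. Hence $\mathbf k(\theta)=\mathbf k(\mu)$ and $\Delta_\mu\le(1+1/h)\Delta_\theta$. This gives the regret bound, since rounding the block lengths adds only $O_h(1)$.

Each true law is within $\delta/2$ of its prediction, and each nonempty block has $\Omega_h(l^2)$ slots. Fact 1 gives the probability bound. ∎

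Enlarge $l_h$ so that, for $l\ge l_h$, verification takes at most $2l^8$ slots, $2l^{-1/4}/\rho\le\delta_h/8$, and $l^{-2}\le\delta_h$. Let $h(l)$ be the largest level $h\le l$ with $l_h\le l$, or the first level if there is none. Then $h(l)\to\infty$, and $l\ge l_{h(l)}$ for all large $l$.

### C. Alarms

**Lemma 3.** *Fix $\mu\in\Theta$. For large $l$, the following holds with probability at least $1-e^{-l^4/3}$. If nobody starts the alarm phase alarmed, then nobody becomes alarmed. Otherwise everybody ends it alarmed.*

*Proof.* By Fact 1, with this probability all empirical laws in the baseline and alarm blocks are within $l^{-2}/2$ of the true laws. If nobody starts alarmed, then by induction each block uses $b$ and triggers no alarm.

Suppose that somebody starts alarmed. By (D2), every player for whom $b$ is not normal has failed the baseline test, so she is already alarmed. Let $b$ be normal for $i$, let $j\to i$, and let $j$ be alarmed at the start of a round. One of $j$'s blocks changes $i$'s law by a positive amount, which is bounded below independently of $l$. So $i$ becomes alarmed in that round when $l$ is large. By strong connectivity, $M-1$ rounds reach everyone. ∎

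### D. Summing the regret

Fix $\mu\in\Theta$ and a large $l$. The exploitation profile can be suboptimal in only three ways.

1. The event of Lemma 3 fails.
2. Everybody is alarmed, and the event of Lemma 1 fails for $\mathtt{Share}(l^8)$. Otherwise the common estimate is accurate enough that its best matching is optimal.
3. Nobody starts alarmed, and $b$ is suboptimal.

In the third case, everybody passed with this same $b$ in all of the epochs $\lceil\sqrt l\rceil,\dots,l$. Apply Lemma 2(a) to these epochs successively, and take a union bound over $b$. The probability is at most
$$N^M\exp\Big(-\sum_{s=\lceil\sqrt l\rceil}^l3s^2\Big)\le N^Me^{-l^3-l^2}.$$
The series $\sum_l\lceil e^{l^3}\rceil\big(2e^{-l^4/3}+N^Me^{-l^3-l^2}\big)$ converges. So the expected regret of all exploitation phases together is finite.

The rest of epoch $l$ takes at most $l^9$ slots for large $l$. If $T$ lies in epoch $l_0$, then $\log T\ge(l_0-1)^3$. Hence the regret is $O(l_0^{10})=O(\log^{10/3}T)$, and the policy is uniformly good.

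Now let $\mu\in\Theta_1$ with $c(\mu)<\infty$, so that $\mu\in K_h$ for all large $h$. Consider the event that, in each of the epochs $\lceil\sqrt l\rceil,\dots,l$, exploration succeeds and everybody passes, and that the event of Lemma 3 holds in epoch $l$. By Lemmas 1, 2(b) and 3, it fails with probability $O(le^{-l^{1/4}/3})$. This remains summable after multiplication by $l^9$.

On this event, nobody is alarmed and $b=\mathbf k(\mu)$. Steps 3 and 4 then have no regret, exploration costs $O(l\log l)$, and verification costs at most $3(c(\mu)+o(1))l^2$. Summing over $l\le l_0$ gives
$$\mathcal R_\alpha(\mu,T)\le(c(\mu)+o(1))\,l_0^3\le(c(\mu)+o(1))\log T. \qquad ∎$$

## Appendix C: Proof of Theorem 3

### A. Upper bounds

Fix a finite $F$. The *private type* $(\theta,a)$ maps $\theta$ to $a$ and every other $\theta'\in F$ to $\mathbf k(\theta')$. It has a cost only at $\theta$.

For each $\theta$, place a nearly optimal sound schedule for $\{\theta\}$ on the private types of $\theta$. This *base schedule* has costs arbitrarily close to $c^*$, and it satisfies (1) whenever all beliefs agree. By Theorem 2, it suffices to add mass that handles the other traps.

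In such a trap, $\theta^i\ne\theta^{i+1}$ for some $i<M$. Also $b$ is a matching, because in (F1) and (F2) a colliding player does not see the law she expects.

For (F1), let $a^{\theta,i}$ be $\mathbf k(\theta)$ with player $i+1$ moved onto the arm of player $i$. Its gap is at most 2. Add mass $1/d$ to $(\theta,a^{\theta,i})$ for each $\theta$ and each $i<M$.

In the type $(\theta^i,a^{\theta^i,i})$, player $i$ expects a collision. But player $i+1$ does not move, so $b$ is played. This gives evidence at least $d\cdot(1/d)=1$. The added cost is at most $2(M-1)/d$. For $\eta=0$ the divergence is infinite, so any positive mass suffices.

For (F2) with $\eta=0$, add a small mass to every private type. Consider the private type of $\theta^{i+1}$ in which player $i+1$ moves to arm $b_i$. Player $i$ assigns positive probability to reward 1, which is impossible. The evidence is therefore infinite.

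Since $c_\alpha\ge c^*$ by Theorem 1, part (i) and the upper bound in (ii) follow.

### B. Lower bound in (ii)

Let $0<\epsilon\le0.08$. Define $\theta$ and $\theta'$ by
$$\theta_{ii}=\theta'_{ii}=1-\epsilon,\qquad \theta_{j-1,j}=\theta'_{j,j-1}=1-\epsilon/2\quad(j\le M\text{ even}),$$
with all other entries equal to $\epsilon$. Say that player $i$ *deviates* in $a$ if she does not play arm $i$. Let $\mathrm{dev}(a)$ count such players.

In either instance, a deviating player loses at least $1-2\epsilon$, unless she is alone on an entry $1-\epsilon/2$. In that case she gains $\epsilon/2$, and her partner deviates and loses at least $1-2\epsilon$. So the identity is the unique optimum, and
$$\Delta_\theta(a),\ \Delta_{\theta'}(a)\ \ge\ 0.4\,\mathrm{dev}(a). \tag{4}$$

For even $j$, let player $j$ believe $\theta'$ and let all others believe $\theta$. Let $\lambda$ take each row from the belief of its player. Swapping players $j-1$ and $j$ gains $\epsilon$ under $\lambda$, so this is a trap.

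Consider a type with $\pi(\theta)=a$ and $\pi(\theta')=a'$. Samples give no evidence. The evidence per unit mass is $d$ times the number of players whose collision status under $(a'_j,a_{-j})$ is not the one they expect.

This number is at most 3: player $j$, one player on arm $a_j$, and one on arm $a'_j$. If $j$ deviates in neither $a$ nor $a'$, it is at most 1, and it is 0 unless another player is on arm $j$ in $a$ or $a'$. Its sum over even $j$ is therefore at most $4(\mathrm{dev}(a)+\mathrm{dev}(a'))$.

Summing (1) over these traps and using (4), every sound schedule satisfies
$$\lfloor M/2\rfloor\le10d\,(\mathrm{cost}_\theta+\mathrm{cost}_{\theta'}).$$
By Theorem 1, $\max\{c_\alpha(\theta),c_\alpha(\theta')\}\ge\lfloor M/2\rfloor/(20d)$.

It remains to show that $c^*(\theta)$ and $c^*(\theta')$ tend to 0 with $\epsilon$. In a trap $\lambda$ for either single instance, some matching beats the identity. Each of its off-diagonal entries exceeds $1-M\epsilon$ under $\lambda$, and at least one of them equals $\epsilon$ in the original instance. So for small $\epsilon$, mass $1/\mathrm{kl}(\epsilon,1-M\epsilon)$ on every matching is sound, and its cost tends to 0. Both claims in (ii) follow.

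### C. Proof of (iii)

For small $\epsilon$, take
$$\theta=\begin{pmatrix}\epsilon&\epsilon\\ \epsilon&1/2\end{pmatrix},\qquad \theta'=\begin{pmatrix}1/2&\epsilon\\ 2\epsilon&\epsilon\end{pmatrix},\qquad \lambda=\begin{pmatrix}\epsilon&\epsilon\\ 2\epsilon&\epsilon\end{pmatrix}.$$
Then $((\theta,\theta'),\lambda)$ is a trap. All laws in (1) are Bernoulli with parameters in $[\eta,\eta+2\epsilon]$, so each type gives evidence $O_\eta(\epsilon^2)$ per unit mass. The type that plays the identity in both instances gives none. Every other type has gap at least $\epsilon$ at $\theta$ or at $\theta'$. Hence $c_\alpha(\theta)+c_\alpha(\theta')=\Omega_\eta(1/\epsilon)$.

A trap for either single instance must raise an off-diagonal entry above $1/4$. A bounded mass on the swap is therefore sound, and $c^*(\theta)$ and $c^*(\theta')$ stay bounded as $\epsilon\to0$. ∎

## Appendix D: Proof of Theorem 4

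### A. Proof of (i)

Start from the base schedule of Appendix C, and let $x$ attain $\Gamma$. For each $\theta$ and $e$, add mass $x_e/J_e$ to the private type of $\theta$ that plays $\mathbf k(\theta)$ with only link $e$ on. This adds $\Gamma$ to each cost.

Suppose that the two ends of $e$ hold different beliefs. In the type belonging to the sender's belief, the link is on and the receiver expects it to be off. In the type belonging to the receiver's belief, the reverse happens. Together these give evidence $x_e$.

If the beliefs are not all equal, let $B=\{i:\theta^i=\theta^1\}$. The evidence is at least $\sum_{e\in\partial B}x_e\ge1$. Now apply Theorem 2.

### B. Proof of (ii)

Let $F=\{\mu^\sigma\}_\sigma$, and let $\nu$ be sound on $F$. Let $s_e(\theta)$ be the mass of the types for which $e$ is on in $\pi(\theta)$. When all beliefs agree, links give no evidence. So the actions $\pi(\theta)$ with their signals removed still form a sound schedule for $\{\theta\}$. Since $c^*$ is constant on $F$,
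$$\mathrm{cost}_\theta(\nu)\ge c^*(\mu)+\sum_eC_es_e(\theta). \tag{5}$$

Fix $\emptyset\ne B\subsetneq[M]$, $i\in B$ and $j\notin B$. For $\theta\in F$, obtain $\theta'$ by exchanging the columns $\mathbf k(\theta)_i$ and $\mathbf k(\theta)_j$. The map $\theta\mapsto\theta'$ is an involution of $F$.

Let the players in $B$ believe $\theta$ and the others believe $\theta'$. Let $\lambda$ take each row from the belief of its player. Then $b_i=b_j$, so this is a trap. Only links in $\partial B$ give evidence. A link whose sender believes $\theta^{\rm s}$ and whose receiver believes $\theta^{\rm r}$ gives at most
$$s_e(\theta^{\rm s})D(W_e^0\|W_e^1)+s_e(\theta^{\rm r})D(W_e^1\|W_e^0).$$

Average (1) over $\theta\in F$, and let $\bar s_e$ be the average of $s_e$. We obtain $\sum_{e\in\partial B}J_e\bar s_e\ge1$ for every $B$. Hence $\sum_eC_e\bar s_e\ge\Gamma$, and the average of (5) is at least $c^*(\mu)+\Gamma$. If the lower limit in (ii) is finite, apply Theorem 1 along a subsequence that attains it.

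### C. Proof of (iii)

Let $G=\{\theta\in\Theta_1:c_\alpha(\theta)=c^*(\theta)\}$. Since $\Theta\setminus\Theta_1$ is null and $c_\alpha\ge c^*$, we must show that $G$ is null.

The function $c_\alpha$ is Borel, because $\mathcal R_\alpha(\cdot,T)$ is continuous. The function $c^*$ is the same as in (F1), so it is Borel by Theorem 3(i). Thus $G$ is Borel. After renaming arms, we may restrict $G$ to instances whose optimal matching is the identity.

**Step 1: consistent schedules.** Take all limits in Appendix A along one fixed free ultrafilter on the horizons $T$. All divergences in (F3) are finite, so no extra mass is needed at the end of that proof.

For every finite $F\subset G$, we obtain a sound schedule. Its marginal $\nu^\theta$ on the actions $\pi(\theta)$ other than the identity does not depend on $F$. This marginal is *optimal*, meaning that it is sound for $\{\theta\}$ and has cost $c^*(\theta)$. In particular, it uses no signals.

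For a schedule on $\{\theta\}$, let $n_{ik}$ be the mass with which player $i$ plays arm $k\ne i$. For a matching $\mathbf k$ with a nonempty set of *movers* $U=\{i:k_i\ne i\}$, put
$$V_{\mathbf k}=\inf\Big\{\sum_{i\in U}n_{ik_i}\mathrm{kl}(\theta_{ik_i},\lambda_i)\ :\ \lambda\in(0,1)^U,\ \sum_{i\in U}\lambda_i>\sum_{i\in U}\theta_{ii}\Big\}.$$
This is concave, homogeneous and nondecreasing in $n$. The schedule is sound exactly when every $V_{\mathbf k}\ge1$. Call $\mathbf k$ *tight* if $V_{\mathbf k}=1$.

**Step 2: every optimal schedule has a tight matching with at least two movers.** Suppose not. The schedule cannot be scaled down, so some *single move*, of a player $j$ to an arm $f>M$, is tight. For each such $j$ we have two facts.

- (a) Every chain of other players, each taking the next one's arm and the last taking arm $j$, has negative total gain. Otherwise, join the chain to the move of $j$. Leaving the chain's entries unchanged shows that the resulting matching has $V_{\mathbf k}\le1$.
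- (b) We have $n_{ij}>0$ for $i\ne j$. Otherwise, the matching that moves $i$ to $j$ and $j$ to $f$ has $V_{\mathbf k}\le1$, by the choice $\lambda_i=\theta_{ii}$.

By (b), some action $a$ of positive mass puts a player $i$ on another player's arm. Let $Z$ be the set of players whose arm in $a$ is one of their tight single moves. Then $i\notin Z$.

We claim that the players outside $Z$ earn strictly less in total under $a$ than under the identity. Those who earn nothing lose. Those who are alone on an arm other than their own form disjoint cycles and maximal chains, of the following kinds.

- A cycle, or a chain that ends on an arm $f>M$, loses because the optimum is unique.
- A chain that ends on the arm of a player in $Z$ loses by (a).
- Any other chain ends on the arm of a player outside $Z$ who earns nothing. Together with that player it loses, since even closing it into a cycle would lose. Distinct chains end on distinct arms.

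Since $i$ is not on her own arm, the total loss is strict. So $\Delta_\theta(a)$ exceeds the sum of the gaps of the single moves made by $Z$.

Replace a small mass of $a$ by the same mass on each of these single moves. The tight constraints are unchanged, the other constraints remain satisfied, and the cost falls. This contradicts optimality.

The optimal schedules form a convex set, and each $V_{\mathbf k}$ is concave. By averaging, some $\mathbf k$ with at least two movers is tight for *all* optimal schedules at $\theta$. Let $G_{\mathbf k}$ be the set of $\theta\in G$ at which $\mathbf k$ has this property. It is Lebesgue measurable, since $G\setminus G_{\mathbf k}$ is a projection of a Borel set. It suffices to show that each $G_{\mathbf k}$ is null.

**Step 3: each player's exploration depends only on her own row.** Fix $\mathbf k$, two of its movers $i$ and $j$, and all entries of $\theta$ except $u=\theta_{ii}$ and $v=\theta_{jj}$. By Fubini's theorem, it suffices to show that each measurable section $G'\subset(0,1)^2$ of $G_{\mathbf k}$ is null.

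For $w\in[0,\infty)^U$, define
$$H(w)=\sup\Big\{\sum_{q\in U}\lambda_q:\ \sum_{q\in U}w_q\,\mathrm{kl}(\theta_{qk_q},\lambda_q)\le1\Big\}=\max_{\beta\ge0,\ \sum\beta_q=1}\ \sum_{q\in U}f_q(\beta_q/w_q).$$
Here $f_q$ is the inverse of $\mathrm{kl}(\theta_{qk_q},\cdot)$ on $[\theta_{qk_q},1)$, and a term with $w_q=0$ equals 1. Each $f_q$ is strictly increasing and strictly concave, with infinite slope at 0. So an optimal $\beta_q$ is positive whenever $w_q$ is, and $H$ is strictly decreasing in each coordinate.

Let $w^\theta_q=n_{qk_q}$ for the schedule $\nu^\theta$. By the convexity of $\mathrm{kl}$, the condition $V_{\mathbf k}\ge1$ is equivalent to $H(w^\theta)\le\sum_{q\in U}\theta_{qq}$, and tightness gives equality.

Take $\theta,\theta'\in G'$ with the same row $q\in U$. Let player $q$ believe $\theta'$ and let the others believe $\theta$. Soundness on $\{\theta,\theta'\}$ implies that replacing $w_q^\theta$ by $w_q^{\theta'}$ does not increase $H(w^\theta)$. Thus $w_q^{\theta'}\ge w_q^\theta$, and equality holds by symmetry.

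So on $G'$, $w_i$ is a function of $u$, $w_j$ is a function of $v$, and the other $w_q$ are constant. Suppressing these constants,
$$H(w_i(u),w_j(v))=u+v+\text{const}\qquad\text{on }G'. \tag{6}$$

**Step 4: $H(x,y)$ is not a sum of a function of $x$ and a function of $y$.** Fix $x,y>0$. Put $\phi(\beta)=f_i(\beta/x)$ and $\psi(\beta)=f_j(\beta/y)$. Let $g(\beta)$ be the best total of the other movers with budget $\beta$. It is either constant or strictly concave.

Let $\beta,\beta'>0$ be the optimal budgets of $i$ and $j$ at $(x,y)$. With $\infty$ denoting a limit,
$$\begin{aligned}H(x,\infty)+H(\infty,y)&\ge\phi(\beta)+\psi(0)+g(1-\beta)+\phi(0)+\psi(\beta')+g(1-\beta')\\ &\ge H(x,y)+H(\infty,\infty).\end{aligned}$$
The second step uses $g(1-\beta)+g(1-\beta')\ge g(1)+g(1-\beta-\beta')$, which is strict if $g$ is strictly concave. If $g$ is constant, the first step is strict because $\beta<1$. An additively separable $H$ would give equality throughout.

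**Step 5: $G'$ is null.** Fix $(u_0,v_0)\in G'$, and put $(x_0,y_0)=(w_i(u_0),w_j(v_0))$. Suppose that $(u,v)$, $(u,v_0)$ and $(u_0,v)$ also lie in $G'$. By (6), the point $(x,y)=(w_i(u),w_j(v))$ satisfies
$$H(x,y)-H(x,y_0)-H(x_0,y)+H(x_0,y_0)=0, \tag{7}$$
$$u-u_0=H(x,y_0)-H(x_0,y_0),\qquad v-v_0=H(x_0,y)-H(x_0,y_0). \tag{8}$$

The function $H$ is real analytic in its positive coordinates. Indeed, its Lagrange conditions are analytic. Their Jacobian is nonsingular, because the constraint has a positive definite Hessian and a nonzero gradient at the maximizer.

By Step 4, the left side of (7) is not identically zero on $(0,\infty)^2$. Its zero set is therefore null, and so is the image of that set under the smooth map (8). The cases $x=0$ and $y=0$ add only two lines.

Hence the set of $(u_0,v_0,u,v)$ for which all four corners lie in $G'$ is null. Two applications of the Cauchy–Schwarz inequality show that this set has measure at least $|G'|^4$. So $|G'|=0$. ∎
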